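\documentclass{article}

\usepackage[margin=1.2in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{thmtools,thm-restate}
\usepackage{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\declaretheorem[name=Theorem]{thm}
\declaretheorem[name=Lemma]{lemma}

\newcommand{\data}{\mathcal{D}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\params}{\bm{\theta}}
\newcommand{\mean}{\bm{\mu}}
\newcommand{\cov}{\bm{\Sigma}}
\newcommand{\precs}{\bm{\Lambda}}
\newcommand{\mom}{\mathbf{v}}
\newcommand{\noise}{{\bm{\varepsilon}}}
\newcommand{\iden}{\mathbf{I}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\elbo}{\mathcal{L}_{\mathrm{DAIS}}}
\newcommand{\expect}{\mathbb{E}}
\newcommand{\normal}{\mathcal{N}}
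\newcommand{\kldiv}{\mathrm{D}_{\mathrm{KL}}}
\newcommand{\klbars}{\,\|\,}
\newcommand{\bigo}{\mathcal{O}}
\DeclareMathOperator{\dist}{dist}

\title{Differentiable Annealed Importance Sampling and Its Shadow:\\ Short Proofs of Convergence and Inconsistency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Differentiable annealed importance sampling (DAIS) bounds the log marginal likelihood from below using $K$ uncorrected leapfrog steps. For Bayesian linear regression, Zhang, Hsu, Li, Finn and Grosse proved that step sizes of order $K^{-c}$ with $c \geq 1/4$ leave a gap of $\bigo(K^{2c-1})$, and that no choice of step sizes closes the gap when gradients are noisy. We give short, self-contained proofs of both theorems. For the first, we observe that DAIS is exactly ordinary annealed importance sampling along a path of slightly narrower Gaussians, so that a single scalar recursion gives the rate. For the second, we apply the data processing inequality to one linear statistic of the trajectory. The same arguments extend the rate to $c \geq 1/6$, which improves the best guarantee from $\bigo(K^{-1/2})$ to $\bigo(K^{-2/3})$, and give a positive lower bound on the noisy gap that is uniform over $K$ and over all schedules.
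\end{abstract}

\section{Introduction}

The marginal likelihood (ML) of a Bayesian model is the normalizing constant of its posterior, and annealed importance sampling (AIS)~\citep{neal2001} is a standard way to estimate it. AIS carries a sample from the prior to the posterior through a sequence of distributions, using a Markov transition that preserves each one in turn. Differentiable AIS (DAIS)~\citep{zhang2021, geffner2021} uses leapfrog steps with no accept-reject correction instead. The estimator can then be differentiated, but its transitions no longer preserve their targets.

\citet{zhang2021} determined the consequences for Bayesian linear regression in two theorems. With exact gradients, the DAIS bound converges to the log ML at a polynomial rate. With additive gradient noise, it does not converge to the log ML under any step-size scheme. Their proofs begin with a closed form for the gap and track the means and covariances of both position and momentum. The hard part is the accumulated kinetic energy, which does not tend to zero and has to cancel a log-determinant. They obtain the cancellation from trace identities, a matrix Riemann sum and several remainder estimates.

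In this paper, we prove both theorems without that computation. On a Gaussian target, a leapfrog step with small step size $\eta$ preserves the Gaussian whose covariance is smaller by $\frac{\eta^2}{4}\iden$. This classical fact turns the DAIS weight into an ordinary AIS weight, sample by sample, and the momenta drop out. Each term of the gap is then at most a constant times the distance the target moves, multiplied by the distance the chain lags behind it. Summing a geometric series gives $\bigo(1/(K\eta^2) + \eta^4)$.

Furthermore, we show that the gap is at least the KL divergence between the prior and the posterior after both are smoothed by a Gaussian of variance $\frac14\sum_k \eta_k^2$. This needs no analysis of the chain. Since gradient noise costs a multiple of the same sum, inconsistency follows. Beyond elementary facts about Gaussians, we use only Jensen's inequality and the data processing inequality.

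\section{Background}

\subsection{Annealed Importance Sampling}

Given a prior $p_0$ on $\real^d$ and data $\data$, let $f_\beta(\params) = p_0(\params)\,p(\data | \params)^\beta$ for $\beta \in [0,1]$, and let $p_\beta$ be $f_\beta$ normalized. Thus $p_1$ is the posterior and $f_1 = p(\data)\, p_1$. AIS fixes a schedule $0 = \beta_0 < \dots < \beta_K = 1$, draws $\params_0 \sim p_0$, and obtains $\params_k$ from $\params_{k-1}$ by a transition that leaves $p_{\beta_k}$ invariant. Its estimate of $p(\data)$ is $\prod_{k=0}^{K-1} f_{\beta_{k+1}}(\params_k) / f_{\beta_k}(\params_k)$. The expected logarithm of this estimate falls short of $\log p(\data)$ by
\begin{equation}\label{eq:ais}
    \sum_{k=0}^{K-1} \expect\left[\log p_{\beta_k}(\params_k) - \log p_{\beta_{k+1}}(\params_k)\right].
\end{equation}

\subsection{Differentiable Annealed Importance Sampling}\label{sec:dais}

Both theorems of \citet{zhang2021} concern full momentum refreshment ($\gamma = 0$ in their notation), which we assume throughout. DAIS then draws $\params_0 \sim p_0$ and $\mom_0, \dots, \mom_{K-1} \sim \pi = \normal(\zero, \iden)$, all independent.\footnote{A mass matrix $\mathbf{M}$ is removed by the substitution $(\params, \mom) \mapsto (\mathbf{M}^{1/2}\params, \mathbf{M}^{-1/2}\mom)$. This preserves the gap and the form of the model in Section~\ref{sec:blr}.} With deterministic step sizes $\eta_1, \dots, \eta_K$, it computes
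\begin{equation}\label{eq:leapfrog}
    \params_{k-\frac12} = \params_{k-1} + \tfrac{\eta_k}{2}\mom_{k-1}, \quad
    \hat{\mom}_k = \mom_{k-1} + \eta_k \nabla \log f_{\beta_k}(\params_{k-\frac12}), \quad
    \params_k = \params_{k-\frac12} + \tfrac{\eta_k}{2}\hat{\mom}_k
\end{equation}
for $k = 1, \dots, K$. The DAIS bound is
\begin{equation}\label{eq:dais}
    \elbo = \expect\left[\log f_1(\params_K) - \log p_0(\params_0) + \sum_{k=1}^K \log\frac{\pi(\hat{\mom}_k)}{\pi(\mom_{k-1})}\right].
\end{equation}

Write $\omega = (\params_0, \mom_0, \dots, \mom_{K-1})$. Each update in \eqref{eq:leapfrog} is a shear, so $\omega \mapsto (\params_K, \hat{\mom}_1, \dots, \hat{\mom}_K)$ is a volume-preserving bijection of $\real^{d(K+1)}$. Consequently, both
\begin{equation*}
    Q(\omega) = p_0(\params_0)\prod_{k=1}^K \pi(\mom_{k-1})
    \qquad\text{and}\qquad
    P(\omega) = p_1(\params_K)\prod_{k=1}^K \pi(\hat{\mom}_k)
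\end{equation*}
are probability densities in $\omega$. The algorithm samples from $Q$, and its gap is
\begin{equation}\label{eq:gap}
    \Delta \triangleq \log p(\data) - \elbo
    = \expect\left[\log\frac{p_0(\params_0)}{p_1(\params_K)} + \sum_{k=1}^K \log\frac{\pi(\mom_{k-1})}{\pi(\hat{\mom}_k)}\right]
    = \kldiv(Q \klbars P) \geq 0.
\end{equation}

\section{Convergence Analysis for Bayesian Linear Regression}\label{sec:blr}

We work with the model of \citet{zhang2021}. For features $\bX \in \real^{n \times d}$, targets $\by \in \real^n$ and a positive definite $\precs_0$, it reads
\begin{equation*}
\begin{aligned}
    \text{prior: } & \params \sim \normal(\mean_0, \precs_0^{-1}), \\
    \text{likelihood: } & \by \sim \normal(\bX\params, \sigma^2\iden), \\
    \text{annealing path: } & p_\beta = \normal(\mean_\beta, \precs_\beta^{-1}), \quad
    \precs_\beta = \precs_0 + \tfrac{\beta}{\sigma^2}\bX^\top\bX, \quad
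    \mean_\beta = \precs_\beta^{-1}\big(\precs_0\mean_0 + \tfrac{\beta}{\sigma^2}\bX^\top\by\big).
\end{aligned}
\end{equation*}
In particular, $\nabla\log f_\beta(\params) = -\precs_\beta(\params - \mean_\beta)$. Let $\ell > 0$ be the smallest eigenvalue of $\precs_0$ and $L$ the largest eigenvalue of $\precs_1$, so that $\ell\iden \preceq \precs_\beta \preceq L\iden$. The matrices $\precs_\beta$ need not commute. We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix. All proofs are in Appendix~\ref{app:proofs}.

\subsection{Sublinear Convergence with Full-Batch Gradients}

Take a constant step size $\eta$ with $0 < \eta^2 \leq 2/L$. We compare the chain with the \emph{shadow path}
\begin{equation}\label{eq:shadow}
    \rho_0 = p_0, \qquad
    \rho_k = \normal\Big(\mean_{\beta_k},\; \precs_{\beta_k}^{-1} - \tfrac{\eta^2}{4}\iden\Big) \quad (1 \leq k \leq K), \qquad
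    \rho_{K+1} = p_1.
\end{equation}
All of these covariances lie between $\frac{1}{2L}\iden$ and $\frac1\ell\iden$. To handle means and covariances together, we put
\begin{equation*}
    \dist\big(\normal(\mean, \cov), \normal(\mean', \cov')\big) = \|\mean - \mean'\| + \|\cov - \cov'\|.
\end{equation*}
In coordinates that whiten $\rho_k$, the $k$th leapfrog step is a rotation. This gives the following.

\begin{restatable}{lemma}{lemshadow}\label{lem:shadow}
Let $0 < \eta^2 \leq 2/L$ and $1 \leq k \leq K$. Every trajectory satisfies
\begin{equation*}
    \rho_k(\params_k)\,\pi(\hat{\mom}_k) = \rho_k(\params_{k-1})\,\pi(\mom_{k-1}).
\end{equation*}
The Markov transition from $\params_{k-1}$ to $\params_k$ leaves $\rho_k$ invariant, maps Gaussians to Gaussians, and contracts $\dist$ by the factor $r = 1 - \ell\eta^2/2$.
\end{restatable}

Substituting this identity into \eqref{eq:gap} leaves a sum of the form \eqref{eq:ais} along the shadow path. Neighbors on this path are $\bigo(1/K)$ apart, except for a jump of order $\eta^2$ at each end. Intuitively, the chain remembers about $1/\eta^2$ steps, so the gradual motion costs $1/(K\eta^2)$, while each jump costs its square. The precise statement is as follows.

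\begin{restatable}{thm}{thmfull}\label{thm:full}
There is a constant $C$, depending only on the model and the data, such that for all $K \geq 1$ and $0 < \eta^2 \leq 2/L$, DAIS with $\beta_k = k/K$ satisfies
\begin{equation*}
    0 \leq \log p(\data) - \elbo \leq C\left(\frac{1}{K\eta^2} + \eta^4\right).
\end{equation*}
In particular, if $\eta = \Theta(K^{-c})$ with $c \geq \frac16$, then $\log p(\data) - \elbo = \bigo(K^{2c-1})$.
\end{restatable}

The range $c \geq \frac14$ is Theorem~1 of \citet{zhang2021}, whose best rate is $\bigo(K^{-1/2})$. Choosing $c = \frac16$ gives $\bigo(K^{-2/3})$.

\subsection{Inconsistency with Stochastic Gradients}

We now allow any annealing schedule and any step sizes, however large, and set $T = \sum_{k=1}^K \eta_k^2$. We first show that the gap cannot be small unless $T$ is large, even with exact gradients. Define
\begin{equation}\label{eq:h}
    h(t) = \kldiv\Big(\normal\big(\mean_0, \precs_0^{-1} + \tfrac t4\iden\big) \,\Big\|\, \normal\big(\mean_1, \precs_1^{-1} + \tfrac t4\iden\big)\Big), \qquad t \geq 0.
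\end{equation}

\begin{restatable}{lemma}{lemsmooth}\label{lem:smooth}
For every $K$, every annealing schedule and all step sizes, DAIS with exact gradients has $\Delta \geq h(T)$.
\end{restatable}

We remark that this lemma also shows when Theorem~\ref{thm:full} is tight. Keeping only the mean term of the Gaussian KL divergence \eqref{eq:h} gives $\Delta \geq 2\|\mean_1 - \mean_0\|^2/(T + 4/\ell)$. Hence, if $\mean_1 \neq \mean_0$ and $\frac16 \leq c \leq \frac12$, the gap in Theorem~\ref{thm:full} is $\Theta(K^{2c-1})$. This agrees with the slopes that \citet{zhang2021} found numerically.

Stochastic DAIS adds a noise vector $\noise_k$ to the gradient in \eqref{eq:leapfrog} and evaluates the same expression \eqref{eq:dais}. We assume that, for some $s > 0$ independent of $k$ and $K$,
\begin{equation}\label{eq:noise}
    \expect[\noise_k \mid \omega, \noise_1, \dots, \noise_{k-1}] = \zero, \qquad s \leq \expect\|\noise_k\|^2 < \infty.
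\end{equation}
This includes the additive model of \citet{zhang2021}, in which the noise is independent and centered with covariance at least $\cov_\noise$, by taking $s = \mathrm{Tr}(\cov_\noise)$. As they observed, noise adds kinetic energy in proportion to $T$. Lemma~\ref{lem:smooth} thus rules out small $T$, and the noise rules out large $T$.

\begin{restatable}{thm}{thmnoise}\label{thm:noise}
Assume \eqref{eq:noise} and $\bX \neq \zero$. For every $K$, every annealing schedule and all step sizes, stochastic DAIS satisfies
\begin{equation*}
    \log p(\data) - \elbo \;\geq\; h(T) + \frac{sT}{2} \;\geq\; \min\Big\{\frac s2,\; \min_{0 \leq t \leq 1} h(t)\Big\} \;>\; 0.
\end{equation*}
In particular, $\liminf_{K \to \infty} |\log p(\data) - \elbo| > 0$ under every step-size scheme.
\end{restatable}

The last assertion is Theorem~2 of \citet{zhang2021}. Our two nondegeneracy conditions are already present there, since their model inverts $\bX^\top\bX$ and their proof assumes $\mathrm{Tr}(\cov_\noise) > 0$. Neither can be dropped. Without noise, Theorem~\ref{thm:full} applies. If $\bX = \zero$, the posterior equals the prior, and zero step sizes give zero gap.

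\section{Related Works}

The closest work is that of \citet{zhang2021}, who introduced DAIS concurrently with \citet{geffner2021}. Besides the statements and the extended-space view in Section~\ref{sec:dais}, we take two ideas from them: the chain trails its target by about $1/\eta^2$ steps, and gradient noise accumulates in the kinetic energy. They measure the lag against $p_{\beta_k}$, so every step adds a discretization error to their covariance recursion. Against the shadow path there is no such error. \citet{jankowiak2022} adapted their calculation to surrogate likelihoods, and showed that the gap dominates the KL divergence from the law of $\params_K$ to the posterior. That bound depends on the law of the chain, whereas Lemma~\ref{lem:smooth} depends only on $T$. We know of no proof of either theorem by a different route.

In the context of numerical integration, it is classical that leapfrog conserves a modified, or shadow, energy on quadratic potentials~\citep{hairer2006}. The rotation and the invariant Gaussian in Lemma~\ref{lem:shadow} are therefore not new; see, for example, \citet[Section~4]{gouraud2022}. \citet{izaguirre2004} sample from a shadow density and reweight, and \citet{sivak2013} describe discretized Langevin dynamics as switching back and forth between the true and shadow energies. Our use of this idea is to stay on the shadow path for the whole run. Bounding dissipation from below by discarding information in a forward-backward KL divergence is also an established technique~\citep{kawai2007}, and Lemma~\ref{lem:smooth} is in the spirit of the finite-time second law of \citet{aurell2012}. What we add is a statistic whose law is explicit in both directions.

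Finally, the gap of AIS under perfect transitions was studied by \citet{neal2001}, \citet{grosse2013} and \citet{zenn2024}. For imperfect transitions, \citet{guo2025} give complexity bounds for AIS based on Langevin dynamics. \citet{patel2026} bound the bias of AIS by the distance between the law of the chain and its current target, as we do. They obtain the rate $\bigo(1/K)$ for a fixed family of invariant, geometrically ergodic kernels. The DAIS kernels do not form such a family, because they do not preserve $p_\beta$ and they mix more slowly as $K$ grows.

\section{Conclusion}

We reproved the convergence and inconsistency theorems for DAIS, each from one identity that holds along every trajectory. Conservation of the shadow energy reduces DAIS to AIS and gives the rate. The formula for the total displacement gives the lower bound. Like the original theorems, ours concern Gaussian targets and full momentum refreshment. The exact shadow density is special to quadratic potentials, so an upper bound for other targets would need a further argument.

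\appendix

\section{Proofs}\label{app:proofs}

\lemshadow*

\begin{proof}
Write $\mean = \mean_{\beta_k}$ and $\precs = \precs_{\beta_k}$, and define the commuting symmetric matrices
\begin{equation*}
    \bS = \precs^{-1} - \tfrac{\eta^2}{4}\iden, \qquad \bB = \iden - \tfrac{\eta^2}{2}\precs, \qquad \bR = \eta\precs\bS^{1/2}.
\end{equation*}
Eliminating $\params_{k-\frac12}$ from \eqref{eq:leapfrog} gives
\begin{equation}\label{eq:linear}
    \params_k - \mean = \bB(\params_{k-1} - \mean) + \eta\precs\bS\,\mom_{k-1}, \qquad
    \hat{\mom}_k = -\eta\precs(\params_{k-1} - \mean) + \bB\mom_{k-1},
\end{equation}
that is,
\begin{equation*}
    \begin{pmatrix} \bS^{-1/2}(\params_k - \mean) \\ \hat{\mom}_k \end{pmatrix}
    = \begin{pmatrix} \bB & \bR \\ -\bR & \bB \end{pmatrix}
    \begin{pmatrix} \bS^{-1/2}(\params_{k-1} - \mean) \\ \mom_{k-1} \end{pmatrix}.
\end{equation*}
Since $\bR^2 = \eta^2\precs - \frac{\eta^4}{4}\precs^2 = \iden - \bB^2$, the block matrix is orthogonal. It therefore preserves both the density and the law of a standard Gaussian vector. As $\rho_k = \normal(\mean, \bS)$, this proves the identity and the invariance.

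By \eqref{eq:linear}, the transition multiplies $\params_{k-1}$ by $\bB$ and adds an independent Gaussian vector with a fixed law. For two Gaussian inputs, the difference of the means is thus multiplied by $\bB$, and the difference of the covariances is multiplied by $\bB$ on both sides. The contraction follows from $\zero \preceq \bB \preceq r\iden$ and $r < 1$.
\end{proof}

\thmfull*

\begin{proof}
Implied constants depend only on the model and the data. For $0 \leq k \leq K$, let $q_k$ be the law of $\params_k$, and put
\begin{equation*}
    g_k = \log\rho_k - \log\rho_{k+1}, \qquad \delta_k = \dist(\rho_k, \rho_{k+1}), \qquad e_k = \dist(q_k, \rho_{k+1}).
\end{equation*}
The map $\beta \mapsto (\mean_\beta, \precs_\beta^{-1})$ is smooth on $[0,1]$, so \eqref{eq:shadow} gives
\begin{equation}\label{eq:delta}
    \delta_k = \bigo(1/K) \quad (0 < k < K), \qquad \delta_0, \delta_K = \bigo(1/K + \eta^2), \qquad \sum_{k=0}^K \delta_k = \bigo(1).
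\end{equation}

We first bound the lag $e_k$. Since $q_0 = \rho_0$, we have $e_0 = \delta_0$. By Lemma~\ref{lem:shadow}, the $k$th transition sends the pair $(q_{k-1}, \rho_k)$ to $(q_k, \rho_k)$, and so $e_k \leq \dist(q_k, \rho_k) + \delta_k \leq r e_{k-1} + \delta_k$. Hence
\begin{equation}\label{eq:lag}
    e_k \leq \sum_{j=0}^k r^{k-j}\delta_j = \bigo(1).
\end{equation}

Next, we substitute the identity of Lemma~\ref{lem:shadow} into \eqref{eq:gap} and use $\expect_{\rho_{k+1}} g_k = -\kldiv(\rho_{k+1} \klbars \rho_k) \leq 0$:
\begin{equation}\label{eq:telescope}
    \Delta = \expect\left[\log\frac{\rho_0(\params_0)}{\rho_{K+1}(\params_K)} + \sum_{k=1}^K \log\frac{\rho_k(\params_k)}{\rho_k(\params_{k-1})}\right]
    = \sum_{k=0}^K \expect_{q_k} g_k
    \leq \sum_{k=0}^K \big(\expect_{q_k} g_k - \expect_{\rho_{k+1}} g_k\big).
\end{equation}
The log-density of $\normal(\mean, \cov)$ is a quadratic polynomial. Its coefficients are smooth, hence Lipschitz, functions of $(\mean, \cov)$ on the compact convex set where $\|\mean\| \leq \max_\beta\|\mean_\beta\|$ and $\frac{1}{2L}\iden \preceq \cov \preceq \frac1\ell\iden$. Thus $g_k$ has degree at most two and coefficients $\bigo(\delta_k)$. The means of $q_k$ and $\rho_{k+1}$ are bounded by \eqref{eq:lag}, so their first and second moments differ by $\bigo(e_k)$. The $k$th term on the right of \eqref{eq:telescope} is therefore $\bigo(\delta_k e_k)$, and
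\begin{equation*}
    \Delta = \bigo\Bigg(\sum_{0 \leq j \leq k \leq K} r^{k-j}\delta_j\delta_k\Bigg).
\end{equation*}

Finally, we apply \eqref{eq:delta}. The three terms with $j, k \in \{0, K\}$ contribute $\bigo(K^{-2} + \eta^4)$. Every other term has an index strictly between $0$ and $K$, and the corresponding factor is $\bigo(1/K)$. Summing the geometric series over that index first, these terms contribute
\begin{equation*}
    \bigo\Bigg(\frac{1}{K(1-r)}\sum_{i=0}^K \delta_i\Bigg) = \bigo\left(\frac{1}{K\eta^2}\right).
\end{equation*}
This absorbs $K^{-2}$ because $\eta^2 \leq 2/L$, and the upper bound follows. The lower bound is \eqref{eq:gap}. If $\eta = \Theta(K^{-c})$ with $c \geq \frac16$, then $\eta^2 \leq 2/L$ for large $K$ and $-4c \leq 2c - 1$, which gives the stated rate.
\end{proof}

\lemsmooth*

\begin{proof}
By \eqref{eq:leapfrog}, $\params_k - \params_{k-1} = \frac{\eta_k}{2}(\mom_{k-1} + \hat{\mom}_k)$. Summing over $k$ gives two expressions for one function of $\omega$:
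\begin{equation*}
    Y \triangleq \params_0 + \frac12\sum_{k=1}^K \eta_k\mom_{k-1} = \params_K - \frac12\sum_{k=1}^K \eta_k\hat{\mom}_k.
\end{equation*}
Under $Q$, the variables in the first expression are independent with laws $p_0, \pi, \dots, \pi$, so $Y \sim \normal(\mean_0, \precs_0^{-1} + \frac T4\iden)$. Under $P$, those in the second are independent with laws $p_1, \pi, \dots, \pi$, so $Y \sim \normal(\mean_1, \precs_1^{-1} + \frac T4\iden)$. The data processing inequality states that applying the same measurable map to two distributions cannot increase their KL divergence. Hence $\Delta = \kldiv(Q \klbars P) \geq h(T)$.
\end{proof}

\thmnoise*

\begin{proof}
Run the exact and the noisy algorithm from the same $\omega$. Let $\params_k, \hat{\mom}_k, \Delta$ refer to the exact run and $\params_k', \hat{\mom}_k', \Delta'$ to the noisy one. Write $\hat{\mom}_k' = \bu_k + \eta_k\noise_k$, where $\bu_k$ is determined by $\omega, \noise_1, \dots, \noise_{k-1}$. By \eqref{eq:noise},
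\begin{equation*}
    \expect\|\hat{\mom}_k'\|^2 = \expect\|\bu_k\|^2 + \eta_k^2\,\expect\|\noise_k\|^2 \geq \expect\|\bu_k\|^2 + s\eta_k^2.
\end{equation*}
The updates are affine, so $\params_K' - \params_K$ and $\bu_k - \hat{\mom}_k$ are fixed linear functions of the noise vectors. Therefore $\expect[\params_K' \mid \omega] = \params_K$ and $\expect[\bu_k \mid \omega] = \hat{\mom}_k$. Subtracting the two instances of \eqref{eq:dais} gives
\begin{equation*}
    \Delta' - \Delta \geq \expect\big[\log p_1(\params_K) - \log p_1(\params_K')\big] + \frac12\sum_{k=1}^K \expect\big[\|\bu_k\|^2 - \|\hat{\mom}_k\|^2\big] + \frac{sT}{2}.
\end{equation*}
Since $-\log p_1$ and $\|\cdot\|^2$ are convex, each expectation on the right is nonnegative by Jensen's inequality conditional on $\omega$. Lemma~\ref{lem:smooth} now gives $\Delta' \geq h(T) + sT/2$.

This is at least $s/2$ if $T \geq 1$, and at least $\min_{[0,1]} h$ otherwise. As $\bX \neq \zero$, we have $\precs_0 \neq \precs_1$, so the two Gaussians in \eqref{eq:h} differ for every $t$. Thus $h$ is continuous and strictly positive, and its minimum on $[0,1]$ is positive.
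\end{proof}

\end{document}
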